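# Sharp Distribution-Free Consistency of Approximate Full Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate full conformal prediction (ACP) replaces the refits of full conformal prediction (CP) by influence functions. Its consistency theorem bounds the error of the nonconformity scores, subject to a conjecture. Prediction sets, however, depend on the ranks of these scores, and we show that a small score error is compatible with zero coverage. We then prove consistency of the p-values themselves. For a class of smooth models that includes regularized logistic and softmax regression, and for every i.i.d. distribution, the expected p-value error at the test example and the coverage deficit of ACP tend to zero. For these two models, with $d$ parameters and $N$ training points, both are $O(\sqrt{d/N})$. The algorithm is unchanged, and we assume no density or margin condition. We give matching lower bounds for both quantities. For binary logistic regression, the rate holds up to a factor $\sqrt{\log N}$, with universal constants, for every regularization strength $\lambda\ge C/N$.

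## 1 Introduction

Full CP turns a classifier into a set predictor whose error rate is at most a chosen level $\varepsilon$ (Vovk et al. 2005). In its deleted form, it needs $N+1$ fits per test object and candidate label. Abad et al. (2023) introduced ACP, which fits once and estimates the other fits by influence functions. Their main theorem states that the resulting scores are within $O(1/N)$ of the exact ones, provided that a conjectured inequality holds. They leave open both the conjecture and a bound on the coverage gap.

A score bound does not settle the second question, because an arbitrarily small error can reverse many nearly tied comparisons. Later work avoids this difficulty by enlarging the prediction set, changing the algorithm, or assuming a bounded density (Section 5). The loss of a classifier need not have a density: discrete features are enough to rule one out.

In this paper we analyze ACP as it stands. We remove the conjecture from the score bound and show that it is false in general. Our main result then strengthens consistency of scores to consistency of p-values, uniformly over all distributions. We also bound the coverage deficit conditionally on the training set. For logistic regression with a fixed penalty, the worst-case p-value error and coverage deficit both have exact order $\min\{1,\sqrt{d/N}\}$. In that model, ACP is therefore uniformly consistent if and only if $d=o(N)$.

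The main idea is to derive the rarity of near-ties instead of assuming it. Exchanging a training point with the test point moves the statistic that compares them by much more than the approximation error. Uniform convergence shows that the same exchange barely changes the distribution of this statistic. Both facts can hold only if the statistic is seldom near its threshold.

## 2 Preliminaries

### 2.1 Notation and full CP

Let $Z=(z_1,\dots,z_N)$, where $z_i=(x_i,y_i)\in\mathcal X\times\mathcal Y$ and $|\mathcal Y|=L$. Put $n=N+1$, and let $z_n=\hat z$ be a test object with a candidate label.

**Underlying model.** The parameter $\theta_Z\in\mathbb R^d$ minimizes
$$R(Z,\theta)=\frac1N\sum_{i=1}^N\ell(z_i,\theta)+\frac\lambda2|\theta|^2 .$$
Derivatives are in $\theta$ unless marked otherwise. By *logistic regression* we mean $y=\pm1$, $|x|\le1$, $\lambda>0$ and $\ell(z,\theta)=\log(1+e^{-y\theta^\top x})$.

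**Full CP (deleted).** Let $Z^i$ be $Z$ with $z_i$ replaced by $\hat z$, and let $Z^n=Z$. The scores, p-value and prediction set are
$$\alpha_i=\ell(z_i,\theta_{Z^i}),\qquad p(\hat z)=\frac{\#\{i\le n:\alpha_i\ge\alpha_n\}}n,\qquad \Gamma^\varepsilon_x=\{y:p(x,y)>\varepsilon\}.$$

### 2.2 Influence functions

Write $H=\nabla^2R(Z,\theta_Z)$, $A=(NH)^{-1}$, $g(z)=\nabla\ell(z,\theta_Z)$ and $|v|_A^2=v^\top Av$. With $v_i=g(z_i)-g(\hat z)$, the two versions of ACP use
$$\tilde\alpha_i=\ell(z_i,\theta_Z)+g(z_i)^\top Av_i\quad\text{(direct)},\qquad \tilde\alpha_i=\ell(z_i,\theta_Z+Av_i)\quad\text{(indirect)}.$$
These scores define $\tilde p$ and $\tilde\Gamma^\varepsilon_x$ as above. Note that $\tilde\alpha_n=\alpha_n$. Our statements cover both versions unless one is named.

## 3 Theoretical analysis

All proofs are in Appendix A.

### Close scores are not enough

Condition 1 of Abad et al. conjectures that the direct score is at least as accurate as the indirect one. It fails for $\ell(z,\theta)=(\theta-z)^2/2$ with $\lambda=0$. There the indirect score is exact, while the direct score has error $(z_i-\hat z)^2/(2N^2)$. The condition is also unnecessary.

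**Proposition 1 (Scores).** *Let $\Theta$ be convex, with $\theta_Z$ and $\theta_{Z^i}$ in its interior. Suppose that, on $\Theta$, the risk $R(Z,\cdot)$ is $\mu$-strongly convex, and the losses of $z_i$ and $\hat z$ are $K$-Lipschitz with Hessians of norm at most $h$. Suppose also that $\|\nabla^2R(Z,\theta)-H\|\le L_h|\theta-\theta_Z|$ whenever $|\theta-\theta_Z|\le 2K/(\mu N)$. Then the direct score satisfies*
$$|\tilde\alpha_i-\alpha_i|\le\Big(\frac{6hK^2}{\mu^2}+\frac{2L_hK^3}{\mu^3}\Big)\frac1{N^2}.$$

The assumptions of Abad et al., with norms stacked over the sample as in Giordano et al. (2019), supply these hypotheses for large $N$ with $h=O(\sqrt N)$. Their bound thus improves to $O(N^{-3/2})$, and to $O(N^{-2})$ for bounded Hessians. This is a routine Taylor estimate, and even it does not control p-values.

**Proposition 2 (Failure of validity).** *Consider logistic regression with any $\lambda>0$.*

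1. *If $d$ divides $n$, there are exchangeable data with $p(\hat z)=1$ and $\tilde p(\hat z)=1/d$ almost surely. ACP then has coverage zero for every $\varepsilon\ge1/d$.*
2. *There are i.i.d. data on which ACP has coverage at most $N/d$ for every $\varepsilon\ge1/n$.*

A positive result must therefore use more than exchangeability, and it must depend on the dimension.

### Consistency of the p-values

From now on, $z_1,\dots,z_N,\hat z$ are i.i.d. from an arbitrary distribution $P$. The following assumption concerns only the model.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^{d_x}$ is compact and convex. There are a constant $B\ge\max\{1,\lambda\}$ and a convex set $\Theta\subset\mathbb R^d$ such that:

- **(a)** Each function $\ell(z,\cdot)+\frac\lambda2|\cdot|^2$ is $1/B$-strongly convex. The set $\Theta$ contains the unit ball around the regularized risk minimizer of every distribution.
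- **(b)** For each label, $\ell$ is $C^5$ in $(x,\theta)$. The multilinear forms $\nabla_x^a\nabla_\theta^b\ell$, for $0\le a\le2$ and $0\le b\le3$, have norm at most $B$ on $\mathcal X\times\Theta$.
- **(c)** For $\theta\in\Theta$, put $\Delta_\theta(z,z')=|\ell(z,\theta)-\ell(z',\theta)|+|\nabla\ell(z,\theta)-\nabla\ell(z',\theta)|$. Then $\|\nabla^2\ell(z,\theta)-\nabla^2\ell(z',\theta)\|\le B\Delta_\theta(z,z')$. If $y=y'$, then also $|x-x'|\le B\Delta_\theta(z,z')$.

Part (c) says that the loss and gradient of an example identify it within its class and determine its curvature. Set
$$m=d+L(d_x+1).$$
Logistic regression and ridge softmax regression on the unit ball satisfy Assumption 1 with $m\le5d$, and with $B$ depending only on $\lambda$ and $L$ (Appendix A.7).

**Theorem 1 (Consistency of ACP).** *Under Assumption 1, there is a constant $C$, depending only on $B$, such that for every $P$ and $N$,*
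$$\mathbb E\,|\tilde p(\hat z)-p(\hat z)|\le C\sqrt{m/N}.$$

The left side equals the probability that ACP and full CP disagree about the true label, averaged over $\varepsilon\in[0,1]$. If every label has conditional probability at least $\pi>0$, the theorem also compares the entire sets:
$$\int_0^1\mathbb E\,|\tilde\Gamma_x^\varepsilon\,\triangle\,\Gamma_x^\varepsilon|\,d\varepsilon=\sum_y\mathbb E\,|\tilde p(x,y)-p(x,y)|\le\frac C\pi\sqrt{m/N}.$$

### Validity of ACP

At a fixed level, Theorem 1 and Markov's inequality give a coverage deficit of order $(m/N)^{1/4}$. A separate argument recovers the square root, and it holds conditionally on the training set.

**Theorem 2 (Coverage gap).** *Under Assumption 1, there is a constant $C$, depending only on $B$, with the following property. For every $P$ and $1\le\nu\le N^{1/4}$, with probability at least $1-e^{-\nu}$ over $Z$,*
$$\Pr\big(y\notin\tilde\Gamma_x^\varepsilon\mid Z\big)\le\varepsilon+C\sqrt{(m+\nu)/N}\qquad\text{for all }\varepsilon\in[0,1].$$
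*The marginal error rate is at most $\varepsilon+C\sqrt{m/N}$.*

A weaker form of this guarantee survives without convexity.

**Proposition 3 (Arbitrary models).** *Run direct ACP with any estimator $\theta_Z$, any fixed gradient rule $g(z,\theta)$, and any positive semidefinite matrix $A$ computed from $Z$. Let $V$ be the VC dimension of the sets $\{z:\ell(z,\theta)+\frac12|g(z,\theta)|_A^2\ge c\}$, as $\theta$, $A$ and $c$ vary. Then the conclusions of Theorem 2 hold for all $\nu\ge1$, with $V+1$ in place of $m$ and a universal $C$.*

For a fixed ReLU architecture with cross-entropy loss, this family is definable in the real exponential field. Hence $V<\infty$ (Wilkie 1996; Laskowski 1992; see Macintyre and Sontag 1993 for this argument). Direct ACP with a positive definite damped Hessian is thus asymptotically valid for such networks, whatever the optimizer.

### Relation to the regularization parameter

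The constant $B$ deteriorates as $\lambda\to0$. For binary logistic regression this dependence can be removed at the cost of a logarithm.

**Theorem 3 (Weak regularization).** *There is a universal constant $C$ with the following property. For logistic regression with $N\ge2$ and $\lambda\ge C/N$, and for every $P$,*
$$\mathbb E\,|\tilde p(\hat z)-p(\hat z)|\le C\sqrt{d\log N/N}.$$
*The conclusions of Theorem 2 hold with this $C$, for all $\nu\ge1$, with $d\log N$ in place of $m$.*

## 4 Lower bounds on synthetic data

Data supported on the coordinate axes show that these rates cannot be improved, apart from the logarithm in Theorem 3.

**Theorem 4 (Sharpness).** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that the following holds. For logistic regression with any $N\ge N_\varepsilon$, $d\ge4$ and $\lambda>0$, some distribution $P$ satisfies both*
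$$\mathbb E\,|\tilde p(\hat z)-p(\hat z)|\ge c_\varepsilon\min\{1,\sqrt{d/N}\}$$
*and*
$$\Pr(y\notin\tilde\Gamma^\varepsilon_x)\ge\varepsilon+c_\varepsilon\min\{1,\sqrt{d/N}\}.$$

The constants do not involve $\lambda$. Strong regularization makes the scores more accurate, but it does not remove this error in their ranks.

## 5 Related work

**Corrected approximations.** Ndiaye (2022) and Lee and Zhang (2025) obtain validity by enlarging the prediction set according to a stability bound. The closest work to ours is Razafindrakoto et al. (2026). They derive score bounds from influence functions in kernel regression, enlarge the set accordingly, and bound its excess volume. Bhattacharyya et al. (2026) modify approximate CP by a tournament correction, which in general needs a fit for each deleted point. It has coverage $1-2\varepsilon$ under exchangeability, and nearly $1-\varepsilon$ after inflation under stability. These guarantees concern corrected procedures and do not bound the p-value error of ACP itself.

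**Stability and densities.** Liang and Barber (2025) prove training-conditional coverage of full CP for stable algorithms. Amann (2025) treats general stable scores and a fast approximation. Cong and Liu (2026) prove asymptotic coverage of approximate leave-one-out jackknife methods for Gaussian designs with $d$ proportional to $N$. These results use inflation or a bounded density. Theorem 4 shows that ACP also needs some extra condition in the proportional regime, while Theorems 1 and 2 need none on the distribution below it.

**Techniques.** Second-order accuracy of influence functions is known (Giordano et al. 2019), and we do not claim the method behind Proposition 1 as new. Exchanging a training point and a test point is standard in stability theory (Bousquet and Elisseeff 2002). Uniform convergence has been used for conditional coverage of split CP, for example by Duchi (2025). To our knowledge, their combination to exclude near-ties is new, as are the resulting matching rates.

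## 6 Conclusion and future work

ACP reproduces the p-value of full CP at the test example under every i.i.d. distribution, and we have determined the worst-case order of its p-value error and coverage deficit. Like the theorem of Abad et al., our results concern the deleted scheme.

Three limitations remain. Our comparison of entire prediction sets needs a lower bound on the label probabilities. For non-convex models we prove asymptotic validity, but not agreement with full CP. Finally, we do not know whether the logarithm in Theorem 3 is necessary.

## A Proofs

### A.1 Background results

Let $P_N$ be the empirical distribution of $Z$. All suprema below range over Borel families with Euclidean parameters, so they are universally measurable. We use three published results.

**(F1)** For a class of VC dimension $V$ and $\nu\ge1$, we have $\sup_S|P_N(S)-P(S)|\le C\sqrt{(V+\nu)/N}$ with probability at least $1-e^{-\nu}$. The constant is universal (Vershynin 2018, Theorem 8.3.23, with McDiarmid's inequality).

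**(F2)** If $T(z,a)$ is a polynomial of degree at most $l$ in $a\in\mathbb R^k$ for each $z$, the sets $\{z:T(z,a)\ge0\}$ have VC dimension at most $2k\log_2(12l)$ (Anthony and Bartlett 1999, Theorem 8.3).

**(F3)** Let $G=\sum_ky_ky_k^\top$ with $y_k\in\mathbb R^d$, and let $0<\eta<1$. There are nonnegative weights $w_k$, at most $\lceil d/\eta^2\rceil$ of them nonzero, with $(1-\eta)^2G\preceq\sum_kw_ky_ky_k^\top\preceq(1+\eta)^2G$ (Batson et al. 2012).

### A.2 Proof of Proposition 1

Put $f=\ell(z_i,\cdot)-\ell(\hat z,\cdot)$ and $w=\theta_{Z^i}-\theta_Z$. Optimality gives $\nabla R(Z,\theta_{Z^i})=\nabla f(\theta_{Z^i})/N$. By strong convexity, $|w|\le r:=2K/(\mu N)$.

Expanding both sides of the optimality equation at $\theta_Z$ gives $|Hw-v_i/N|\le L_hr^2/2+2hr/N$. Therefore
$$|\alpha_i-\tilde\alpha_i|\le K|w-Av_i|+\frac{hr^2}2\le\frac K\mu\Big(\frac{L_hr^2}2+\frac{2hr}N\Big)+\frac{hr^2}2 .$$
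Substituting $r$ proves the claim. ∎

### A.3 From scores to ranks

Define
$$\varphi(z)=\ell(z,\theta_Z)+\tfrac12|g(z)|_A^2,\qquad D_Z(z,z')=\varphi(z)-\varphi(z'),\qquad Q_Z(z,z')=|g(z)-g(z')|_A^2 .$$
Thus $D_Z$ is antisymmetric, while $Q_Z$ is symmetric and nonnegative. For the direct scores, polarization gives
$$\tilde\alpha_i-\tilde\alpha_n=D_Z(z_i,\hat z)+\tfrac12Q_Z(z_i,\hat z).\tag{1}$$
We will measure all errors relative to $|D|+Q$.

**Lemma 1.** *If $Q\ge0$, $|\kappa|\le1$ and $|E|\le(|D|+Q)/48$, then*
$$D+(\kappa-\tfrac1{12})Q\ge0\ \Longrightarrow\ D+\kappa Q+E\ge0\ \Longrightarrow\ D+(\kappa+\tfrac1{12})Q\ge0 .$$

*Proof.* With $T=D+\kappa Q$, we have $|E|\le|T|/48+Q/24$. If $T\ge Q/12$, then $|E|\le T$. If $T<-Q/12$, then $|E|<|T|$. ∎

**The exchange path.** Fix $Z$, $i\le N$ and $\hat z$, and put $f=\ell(z_i,\cdot)-\ell(\hat z,\cdot)$. For $t\in[0,1]$, let $\theta_t$ minimize $F_t=NR(Z,\cdot)-tf$. This path joins $\theta_Z$ to $\theta_{Z^i}$. In the settings of Theorems 1–3, it is $C^2$ by the implicit function theorem.

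Write $A_t=\nabla^2F_t(\theta_t)^{-1}$, $v=\nabla f(\theta_t)$, $a(t)=\ell(z_i,\theta_t)$ and $\hat a(t)=\ell(\hat z,\theta_t)$. Differentiating $\nabla F_t(\theta_t)=0$ twice gives $\dot\theta=A_tv$ and
$$a''=\nabla^2\ell(z_i,\theta_t)[\dot\theta,\dot\theta]+\nabla\ell(z_i,\theta_t)^\top A_t\big(2\nabla^2f\,\dot\theta-\nabla^3F_t[\dot\theta,\dot\theta]\big).\tag{2}$$
The same formula holds for $\hat a''$, with $\hat z$ in place of the two explicit occurrences of $z_i$.

Let $D_t,Q_t$ be the values of $D,Q$ at $(z_i,\hat z)$, computed from $\theta_t$ and $A_t$. Then
$$Q_t=a'-\hat a',\qquad D_t=a-\hat a+\tfrac12(a'+\hat a').\tag{3}$$

**Lemma 2.** *Let $\tau=10^{-3}$. Suppose that $\max\{|a''(t)|,|\hat a''(t)|\}\le\tau(|D_t|+Q_t)$ for all $t$, and that the direct and indirect scores differ by at most $\tau Q_0$. Let $\mathcal E$ be either of the statements $\alpha_i\ge\alpha_n$ and $\tilde\alpha_i\ge\tilde\alpha_n$. Then*
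$$D_0+\tfrac14Q_0\ge0\ \Longrightarrow\ \mathcal E\ \Longrightarrow\ D_0+\tfrac34Q_0\ge0\ \Longrightarrow\ D_1-\tfrac1{12}Q_1\ge0.\tag{4}$$

*Proof.* Let $M$ be the maximum of $|a''|$ and $|\hat a''|$ on $[0,1]$. By (3), for all $t,t'$,
$$|Q_{t'}-Q_t|\le2M,\qquad |D_{t'}-D_t-(t'-t)Q_t|\le2M .$$
The hypothesis therefore gives $M\le\tau(|D_t|+2Q_t+4M)$. Hence $M\le4\tau(|D_t|+Q_t)$ for every $t$.

The exact score is $a(1)$ and the direct score is $a(0)+a'(0)$, so they differ by at most $M/2$. Equation (1) and Lemma 1, with $\kappa=1/2$, give the first two implications.

Finally, $D_0+\frac34Q_0$ differs from $D_1-\frac14Q_1$ by at most $3.5M\le14\tau(|D_1|+Q_1)$. Lemma 1 with $\kappa=-1/4$ gives the last implication. ∎

**Comparing sample and population.** For $\sigma=\pm1$, put
$$S^\sigma_\kappa(z_0)=\{z:\sigma D_Z(z,z_0)+\kappa Q_Z(z,z_0)\ge0\}.$$
These sets increase with $\kappa$. Let $\omega=\omega(Z)\in[0,1]$ be the least nonnegative number such that, for all $z_0$, $\sigma$ and $|\kappa|\le1/2$,
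$$P_N(S^\sigma_\kappa(z_0))\le P(S^\sigma_{\kappa+1/6}(z_0))+\omega,\qquad P(S^\sigma_\kappa(z_0))\le P_N(S^\sigma_{\kappa+1/6}(z_0))+\omega .$$

**Lemma 3.** *If (4) holds for all $Z$, $i$ and $\hat z$, then*
$$\mathbb E|\tilde p(\hat z)-p(\hat z)|\le2\,\mathbb E\omega,\qquad \Pr(\tilde p(\hat z)\le\varepsilon\mid Z)\le\varepsilon+\omega\quad\text{for all }\varepsilon\in[0,1].$$

*Proof.* By (4), the exact and approximate comparisons agree unless $z_i\in S^+_{3/4}(\hat z)\setminus S^+_{1/4}(\hat z)$. The expected empirical mass of this difference is at most $2\mathbb E\omega$, because
$$\begin{aligned}
\mathbb E\,P_N(S^+_{3/4}(\hat z))
&\le\Pr\big(D_{Z^1}(z_1,\hat z)-\tfrac1{12}Q_{Z^1}(z_1,\hat z)\ge0\big)\\
&=\mathbb E\,P_N(S^-_{-1/12}(\hat z))\\
&\le\mathbb E\,P(S^-_{1/12}(\hat z))+\mathbb E\omega\\
&=\mathbb E\,P(S^+_{1/12}(\hat z))+\mathbb E\omega\\
&\le\mathbb E\,P_N(S^+_{1/4}(\hat z))+2\,\mathbb E\omega .
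\end{aligned}$$
The first line is the last implication of (4). The second exchanges $z_1$ and $\hat z$, which turns $Z^1$ into $Z$ and reverses the sign of $D$. The fourth exchanges $\hat z$ with an independent fresh point, keeping $Z$ fixed. The third and fifth use the definition of $\omega$. This proves the first claim.

Now fix $Z$, and let $z_0$ satisfy $\tilde p(z_0)\le\varepsilon$. By (4), $1+NP_N(S^+_{1/4}(z_0))\le\varepsilon n$, so $P_N(S^+_{1/4}(z_0))\le\varepsilon$. Hence
$$P\{z:\varphi(z)\ge\varphi(z_0)\}=P(S^+_0(z_0))\le\varepsilon+\omega .$$
These superlevel sets are nested. Their union over all such $z_0$ therefore has probability at most $\varepsilon+\omega$, and it contains every such $z_0$. ∎

**Proof of Proposition 3.** Identity (1) holds for any $A\succeq0$ and any gradient rule. Thus $\tilde p(z_0)\le\varepsilon$ implies $P_N\{\varphi\ge\varphi(z_0)\}\le\varepsilon$. Apply (F1) and take the nested union as above. Integrating the tail gives the marginal bound. ∎

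### A.4 Proof of Theorems 1 and 2

Here $C$ depends only on $B$. By enlarging it, we may assume that $N$ exceeds any constant depending on $B$.

**Step 1: the scale of a comparison.** Take $\theta\in\Theta$ and a matrix $A$ with $I/(2BN)\preceq A\preceq BI/N$. All the matrices $A_t$ satisfy these bounds. For a pair of examples, let $f$ and $v$ be the differences of their losses and gradients, and let $\Delta=|f|+|v|$.

Then $|f-D|\le C|v|/N$, $|v|^2\le CNQ$ and $|D|\le C$. It follows that $\Delta^2\le C(D^2+|v|^2)\le C(|D|+NQ)$. In particular,
$$\Delta^2/N\le C(|D|+Q).\tag{5}$$

**Step 2: the exchange.** Along the path, $|\dot\theta|\le C\Delta/N$ and $\|\nabla^3F_t\|\le BN$. Assumption 1(c) gives $\|\nabla^2f\|\le B\Delta$. By (2) and (5),
$$\max\{|a''|,|\hat a''|\}\le C\Delta^2/N^2\le(C/N)(|D_t|+Q_t).$$
For large $N$ we have $|Av_i|\le1$, so $\theta_Z+Av_i\in\Theta$. The direct and indirect scores then differ by at most $B|Av_i|^2/2\le CQ_0/N$. Lemma 2 applies, and (4) holds.

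**Step 3: a class of small VC dimension.** Let $\theta_*$ minimize the regularized population risk, and let $H_*$ be its Hessian there. Put $A_*=(NH_*)^{-1}$, $g_*(z)=\nabla\ell(z,\theta_*)$ and $\rho=|\theta_Z-\theta_*|$.

Fix $z_0$, $\sigma$ and $|\kappa|\le1$. Write $f=\ell(z,\theta_Z)-\ell(z_0,\theta_Z)$, $v=g(z)-g(z_0)$, $b=Ag(z_0)$ and $\gamma=\kappa+\sigma/2$. Then
$$T(z):=\sigma D_Z(z,z_0)+\kappa Q_Z(z,z_0)=\sigma(f+b^\top v)+\gamma|v|_A^2.\tag{6}$$
We modify $T$ three times. Below, $\Delta=\Delta_{\theta_Z}(z,z_0)$.

First, replace $A$ by $A_*$ in the last term of (6). The result $T_1$ satisfies $|T-T_1|\le C\|H-H_*\|\Delta^2/N$.

Second, let $\ell_2(z,\cdot)$ be the second-order Taylor polynomial of $\ell(z,\cdot)$ at $\theta_*$. Obtain $T_2$ from $T_1$ by replacing $\ell(z,\theta_Z)$ by $\ell_2(z,\theta_Z)$ and $g(z)$ by $g_*(z)$. The quantities $b$, $g(z_0)$ and $\ell(z_0,\theta_Z)$ are unchanged. For each label,
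$$\|\nabla_x^2(T_1-T_2)\|\le C(\rho^3+\rho/N).$$
The term $\rho^3$ comes from the integral Taylor remainder and the bound on $\nabla_x^2\nabla_\theta^3\ell$. The term $\rho/N$ comes from the mean value theorem in $\theta$, since $|b|$ and $\|A_*\|$ are at most $C/N$.

Third, for each label $y$, choose $x_y\in\mathcal X$ minimizing $\Delta_{\theta_Z}((\cdot,y),z_0)$. For $z=(x,y)$, Assumption 1(c) and the triangle inequality give $|x-x_y|\le2B\Delta$. Let $T_3$ be $T_2$ plus, for each label, the first-order Taylor polynomial in $x$ of $T_1-T_2$ at $x_y$. Then $|T_1-T_3|\le C(\rho^3+\rho/N)\Delta^2$.

Combining these estimates with (5),
$$|T-T_3|\le C\big(\|H-H_*\|+\rho+N\rho^3\big)(|D|+Q).\tag{7}$$
Moreover, $T_3$ has the form
$$\sigma\ell_2(z,\theta)+\beta^\top g_*(z)+\gamma|g_*(z)|_{A_*}^2+a_y^\top x+c_y .$$
This is a polynomial of degree at most three in the at most $4m$ parameters $\sigma,\theta,\beta,\gamma,(a_y,c_y)_y$. Its coefficients depend only on $z$ and $P$. By (F2), all sets $\{T_3\ge0\}$ lie in a nonrandom class $\mathcal C$ of VC dimension $O(m)$.

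**Step 4: concentration.** Let $1\le\nu\le N^{1/4}$. With probability at least $1-e^{-\nu}$,
$$\rho\le C\sqrt{\frac\nu N},\qquad\|H-H_*\|\le C\sqrt{\frac{d+\nu}N},\qquad\sup_{S\in\mathcal C}|P_N(S)-P(S)|\le C\sqrt{\frac{m+\nu}N}.$$

For the first bound, $\rho\le B|\nabla R(Z,\theta_*)|$. This gradient is an average of bounded, centered, independent vectors. Its expected norm is at most $C/\sqrt N$, and McDiarmid's inequality applies.

For the second, $\|H-H_*\|\le B\rho+\|\nabla^2R(Z,\theta_*)-H_*\|$. Apply Hoeffding's inequality on a $1/4$-net of the unit sphere with at most $9^d$ points. The third bound is (F1).

On this event, $N\rho^3\le CN^{-1/8}$. If $(m+\nu)/N$ is below a small constant, the coefficient in (7) is at most $1/48$. Lemma 1 then gives
$$S^\sigma_{\kappa-1/12}(z_0)\subseteq\{T_3\ge0\}\subseteq S^\sigma_{\kappa+1/12}(z_0)$$
for all $z_0$, $\sigma$ and $|\kappa|\le1$. Hence $\omega\le C\sqrt{(m+\nu)/N}$. If $(m+\nu)/N$ is not small, the same bound follows from $\omega\le1$.

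Integrating the tail gives $\mathbb E\omega\le C\sqrt{m/N}+e^{-N^{1/4}}\le C'\sqrt{m/N}$. Lemma 3 now proves both theorems. ∎

### A.5 Proof of Theorem 3

Constants are now universal. Write $u=yx$ and $c(r)=\log(1+e^{-r})$, so that $\ell=c(\theta^\top u)$. Put $s=-c'$. We use the facts
$$s=1-e^{-c},\qquad c''=s(1-s),\qquad|c'''|\le c''.$$
Let $\zeta=1/(\lambda N)$, which we may take as small as needed. Every $A_t$ satisfies $A_t\preceq\zeta I$.

For two examples $u,u_0$, write $s,s_0$ for the values of $s$ at their margins. Let $f$ be their loss difference and $v=-su+s_0u_0$ their gradient difference. Then
$$|s-s_0|\le\min\{1,|f|\},\qquad |f|\le|D|+\sqrt{\zeta Q}.\tag{8}$$

**The exchange.** We bound the terms of (2), dropping the subscript $t$. Let $g$ be the gradient of either example, so $|g|\le1$. The first term of (2) is at most $|\dot\theta|^2\le\zeta Q$. Since $|c'''|\le c''$,
$$|\nabla^3F[Ag,\dot\theta,\dot\theta]|\le\max_k|u_k^\top Ag|\;\nabla^2F[\dot\theta,\dot\theta]\le\zeta Q .$$
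For the remaining term, direct expansion gives
$$\nabla^2f=-(1-s)uv^\top-(1-s_0)vu_0^\top-(s-s_0)uu_0^\top .$$
Using (8), $|g^\top Av|\le\sqrt{\zeta Q}$ and $|u_0^\top Av|\le\min\{2\zeta,\sqrt{\zeta Q}\}$, we get
$$|g^\top A\,\nabla^2f\,Av|\le2\zeta Q+\zeta|f|\,|u_0^\top Av|\le C\zeta(|D|+Q).$$
The direct and indirect scores differ by at most $\zeta Q_0/8$. Lemma 2 therefore applies for small $\zeta$.

**Approximation by quadrics.** Consider $T$ from (6), and put
$$W=|D|+Q,\qquad\delta=s-s_0,\qquad w=u-u_0,\qquad v_0=-s_0w .$$
Thus $v=v_0-\delta u$. By (8), $\min\{|f|,f^2\}\le4W$. The first two derivatives of $r\mapsto1-e^{-r}$ are bounded by one on $[0,\infty)$. It follows that
$$\delta^2\le4W,\qquad|\delta-(1-s_0)f|\le4W,\qquad|v_0|_A\le3\sqrt W .$$
Since $b=-s_0Au_0$, we have $b^\top v=b^\top v_0-\delta\,b^\top u_0-\delta\,u_0^\top Av_0$. Let $\beta=1-(1-s_0)b^\top u_0$, which does not depend on $u$. Then
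$$f+b^\top v=\beta f+b^\top v_0+O(\sqrt\zeta\,W),\qquad|v|_A^2=|v_0|_A^2+O(\sqrt\zeta\,W).$$

Let $\bar A$ be any matrix with $(1-\eta)A\preceq\bar A\preceq(1+\eta)A$, where $\eta\le1$. Put $J=\sigma b^\top v_0+\gamma|v_0|_{\bar A}^2$. Because $|v_0|_A\le2s_0\sqrt\zeta$, we have $|J|\le Cs_0\sqrt\zeta\,|v_0|_A$.

By the mean value theorem, $f=-\chi s_0\theta_Z^\top w$ for some $\chi>0$ with $|1-\chi|\le|\delta|/s_0$. Thus $|(1-\chi)J|\le C\sqrt\zeta\,W$, and
$$T=\chi\,\big[-\sigma\beta s_0\theta_Z^\top w+J\big]+O\big((\sqrt\zeta+\eta)W\big).$$
As a function of $u$, the bracket is a linear combination of $1$, the coordinates of $u$, and $u^\top\bar Au$. Let $\mathcal C(\bar A)$ be the class of sets on which such a combination is nonnegative. By (F2), it has VC dimension $O(d)$.

Fix a sufficiently small universal $\eta$, and take $\zeta$ small. As in Step 4 above, Lemma 1 gives
$$\omega\le\sup_{S\in\mathcal C(\bar A)}|P_N(S)-P(S)| .$$

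**A short description of $\bar A$.** We have $A^{-1}=\zeta^{-1}I+G$, where $G=\sum_kc''(\theta_Z^\top u_k)u_ku_k^\top$ and $\|G\|\le N/4$. Apply (F3) with accuracy $\eta/10$. It replaces $G$ by a combination of $r=O(d)$ matrices $u_ku_k^\top/|u_k|^2$, with weights at most $4\|G\|\le N$. We read such a matrix as zero when $u_k=0$.

Round the weights down to multiples of $1/r$. This changes the combination by at most $I\preceq\zeta A^{-1}$. For small $\zeta$, adding $\zeta^{-1}I$ and inverting therefore gives an admissible $\bar A$. It is specified by $r$ sample indices and $r$ rounded weights, so there are at most $(N(Nr+1))^r$ descriptions.

We may assume $r\le N/2$, since otherwise the theorem is trivial. For a fixed description, condition on the indexed points and apply (F1) to the others. Restoring the indexed points changes empirical probabilities by at most $r/N$. A union bound over descriptions gives
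$$\omega\le C\sqrt{(d\log N+\nu)/N}$$
with probability at least $1-e^{-\nu}$. Lemma 3 completes the proof. ∎

### A.6 Lower bounds

We keep the notation $u,c,s$ and put $\Lambda=\lambda N$. Only the law of $u=yx$ matters. By convexity, each direct score is at most the corresponding indirect score. To prove $\tilde\alpha_i<\tilde\alpha_n$ for both versions, it thus suffices to show that the approximate margin $u_i^\top(\theta_Z+Av_i)$ exceeds the test margin $\hat u^\top\theta_Z$.

All points below are nonnegative multiples of basis vectors $e_k$. The objective then separates over coordinates, and $A$ is diagonal. We need two comparisons.

**Different axes.** Suppose that the training points on an axis are $a$ copies of its basis vector. The fitted coordinate $\vartheta(a)$ solves $a=\Lambda\vartheta(1+e^\vartheta)$. On $[0,\infty)$, the function $\vartheta$ is increasing and strictly concave, with $\vartheta(0)=0$ and $\vartheta'=s/(\Lambda+as(1-s))$.

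If the test point has no component on this axis, these training points have approximate margin
$$\vartheta(a)-\vartheta'(a)>\vartheta(a-1).\tag{9}$$

**The same axis.** Let the training and test points have coordinates $u_i>\hat u>0$ on one axis. Write $\theta$ and $A$ for the scalar entries on that axis, and put $s_i=s(\theta u_i)\le\hat s=s(\theta\hat u)$. Optimality gives $\theta\ge u_is_i/\Lambda>Au_is_i$. Hence
$$u_i\big(\theta-A(u_is_i-\hat u\hat s)\big)\ge u_i\theta-Au_is_i(u_i-\hat u)>\hat u\theta.\tag{10}$$

**Proof of Proposition 2.** For part 1, randomly permute $n/d$ copies of each basis vector. All exact scores are equal. By (9), only the $n/d$ points on the test axis satisfy $\tilde\alpha_i\ge\tilde\alpha_n$.

For part 2, draw $u$ uniformly from the basis. With probability at least $1-N/d$, no training point shares the test axis. The test margin is then zero, and (9) gives $\tilde p=1/n$. ∎

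**Proof of Theorem 4.** Put $\varepsilon_0=\min\{\varepsilon,1-\varepsilon\}$, $w=\varepsilon_0/32$ and $d'=d-2$. Assume $\varepsilon_0n\ge8$.

*Construction.* For $q\in[0,1]$, define $P_q$ as follows. Choose group $1$ with probability $q(1-w)$ and group $d$ with probability $(1-q)(1-w)$. Choose each *middle* group $2,\dots,d-1$ with probability $w/d'$. Draw $\xi$ uniformly from $(0,1)$. Set $u=\eta\xi e_1$ in group $1$, and $u=(1-\eta\xi)e_k$ in group $k\ge2$.

Let $n_k$ be the size of group $k$ among all $n$ points. Suppose the test point is in group $k$, and $z_i$ is in a different group $k'\ge2$. At $\eta=0$, (9) gives $\tilde\alpha_i<\tilde\alpha_n$ whenever $k=1$ or $n_{k'}\ge n_k$. There are finitely many group assignments, and the scores are continuous in the data. We can therefore fix $\eta>0$, independent of $q$, so that all these strict inequalities persist.

*Ranks.* Let $\tilde p_j$ be the ACP p-value when point $j$ acts as the test point, and let $k$ be its group. Let $\rho_j$ count the points of that group with norm at most $|u_j|$. For $k=1$, put $r_j=\bar r_j=\rho_j$. For $k\ge2$, put
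$$r_j=n_1+\sum_{k'\ge2:\ n_{k'}<n_k}n_{k'}+\rho_j,\qquad \bar r_j=r_j+n_k\,\#\{2\le k'<k:n_{k'}=n_k\}.$$
The construction and (10) give $n\tilde p_j\le r_j\le\bar r_j$.

Almost surely, $(\bar r_j)$ is a permutation of $1,\dots,n$. It lists group $1$ first and the other groups by size, breaking ties by index. Define
$$J=\sum_{j\text{ middle}}(\bar r_j-r_j)=\sum_{2\le k'<k\le d-1}n_k^2\,\mathbf 1\{n_k=n_{k'}\}.$$
Let $M$ be the number of middle points, and let $G$ be the event $M\le\varepsilon_0n/2$. The law of $(J,M)$ does not depend on $q$.

*The p-value error.* Exchangeability gives $\mathbb E\,p\ge(n+1)/(2n)$. It also gives
$$\mathbb E\,\tilde p\le\frac1{n^2}\mathbb E\sum_jr_j\le\frac{n+1}{2n}-\frac{\mathbb EJ}{n^2}.$$
Hence, for every $q$,
$$\mathbb E|\tilde p-p|\ge\mathbb E[J\mathbf 1_G]/n^2.\tag{11}$$

*The coverage deficit.* Let $K=\lfloor\varepsilon n\rfloor$. At least $K+\#\{j:r_j\le K<\bar r_j\}$ indices satisfy $\tilde p_j\le\varepsilon$.

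Now draw $q$ uniformly from $[0,1]$. Given the indices and values of the middle points, $n_1$ is uniform on $\{0,\dots,n-M\}$. On $G$, this range contains $\{K-M,\dots,K\}$. For these values of $n_1$ we have $n_d\ge n-M-K\ge M$, so group $d$ does not contribute to the ranks of middle points.

Thus, for these values of $n_1$ and each middle $j$, the numbers $r_j-n_1$ and $\bar r_j-n_1$ lie in $[1,M]$ and are determined by the middle points. Exactly $\bar r_j-r_j$ of these values of $n_1$ give $r_j\le K<\bar r_j$, and each has probability at least $1/n$. Summing over $j$ and using exchangeability, we find a value of $q$ for which
$$\Pr(\tilde p\le\varepsilon)\ge\varepsilon-\frac1n+\frac{\mathbb E[J\mathbf 1_G]}{n^2}.\tag{12}$$

*Counting ties.* The variable $J$ counts pairs of points that lie in distinct middle groups of equal size. Among $n-2$ independent points, let $a,b$ be the sizes of two fixed middle groups, and let $M'$ be the number of middle points. Then
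$$\mathbb E[J\mathbf 1_G]=\binom n2w^2\Big(1-\frac1{d'}\Big)\Pr\big(a=b,\ M'+2\le\varepsilon_0n/2\big).$$

The sum $a+b$ is even with probability $\frac12\big(1+(1-4w/d')^{n-2}\big)\ge\frac12$. By Markov's inequality, each of the events $a+b>16wn/d'$ and $M'>8wn$ has probability at most $1/8$. So, with probability at least $1/4$, the sum is even and neither event occurs. In that case $M'+2\le\varepsilon_0n/2$.

Given $M'$ and an even value $l$ of $a+b$, the probability that $a=b$ is $\binom l{l/2}2^{-l}\ge(2l+1)^{-1/2}$. Therefore
$$\frac{\mathbb E[J\mathbf 1_G]}{n^2}\ge\frac{w^2}{32}\Big(1+\frac n{d'}\Big)^{-1/2}\ge\frac{w^2}{32\sqrt5}\min\{1,\sqrt{d/N}\}.$$
For $N\ge N_\varepsilon$, the term $1/n$ in (12) is at most half of this bound. Equations (11) and (12) prove the theorem. ∎

### A.7 Logistic and softmax regression satisfy Assumption 1

Let $\mathcal X$ be the unit ball and let $\lambda>0$. Comparison with $\theta=0$ shows that every risk minimizer has norm at most $\sqrt{2\log L/\lambda}$. Let $\Theta$ be the ball of radius $r=1+\sqrt{2\log L/\lambda}$. Part (a) follows.

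The loss is a smooth function of at most $L$ logits, which are bilinear in $(x,\theta)$. Part (b) thus holds with constants depending only on $L$ and $r$. On $\Theta$, every predicted probability $\pi_k$ is at least $\pi_0=e^{-2r}/L$. It remains to check part (c).

**Equal labels.** Put $s=1-e^{-\ell}\ge\pi_0$. The logistic gradient is $-ysx$, and row $y$ of the softmax gradient is $-sx$. Since $|s-s'|\le|\ell-\ell'|$,
$$\pi_0|x-x'|\le|sx-s'x'|+|s-s'|\le\Delta_\theta(z,z').$$
The Hessian bound then follows from part (b).

**Different labels.** If $L=2$, changing the label has the same effect on the loss function as changing the sign of $x$. The Hessian bound reduces to the previous case.

If $L\ge3$, choose $k\notin\{y,y'\}$. Rows $y$ and $k$ of the gradient difference are
$$-(1-\pi_y)x-\pi'_yx'\qquad\text{and}\qquad\pi_kx-\pi'_kx' .$$
This $2\times2$ system in $(x,x')$ has bounded coefficients and determinant $(1-\pi_y)\pi_k'+\pi_y'\pi_k\ge2\pi_0^2$. Hence $|x|+|x'|\le C\Delta_\theta(z,z')$, with $C$ depending only on $\pi_0$. The two Hessians have norms at most $|x|^2$ and $|x'|^2$, which proves part (c). ∎
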